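\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Update Abandonment Lets an Informed Denial-of-Service Attacker\\ Turn Noise into Bias in Constant-Gain Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the AS-DILOC localization algorithm, a sensor skips its update whenever one of its links is jammed. Without noise, the limit is then independent of the attack. We ask what remains of this independence when the gain $\gamma$ is constant and the updates carry independent Gaussian noise with variances comparable to $\sigma^2$. A blind attacker causes no bias, and the variance is at most $\gamma\sigma^2$ times the ratio of the network diameter to the shortest link. An attacker that knows the current estimates, but not the noise in the packets it drops, can bias every sensor. For periodic schedules with duty cycle $\alpha$ and period at most $2/\gamma$, we prove that the worst bias of sensor $i$ is $\sigma\tau_i\sqrt{\gamma\log(1/(1-\alpha^2))}$ up to absolute constants, on every network. Here $\tau_i$ is a mean absorption time, at least the squared distance to the anchors in units of the longest link. If the sensors know a guaranteed number of attack-free instants per frame, a quota rule makes the law of the estimates exactly independent of the attack.
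\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{B}{arycentric} coordinates reduce range-based localization to a linear iteration. In the DILOC algorithm of Khan \emph{et al.} \cite{Khan}, each sensor repeatedly averages the estimates of three neighbors that surround it, and three anchors suffice to locate the whole network. Random link failures, communication noise and ranging noise were treated with vanishing gains in \cite{Khan,Diland}. For the related problem of optimal estimation from relative measurements, Barooah and Hespanha \cite{BH} determined how the variance grows with the distance to a reference node.

A denial-of-service (DoS) attacker need not drop packets at random, and is usually constrained only in how often and how long it acts \cite{DT}. Shi \emph{et al.} \cite{Shi} observed that such an attacker can defeat DILOC. They introduced AS-DILOC, in which a sensor abandons any update for which a packet is missing, and proved that with a constant gain and no noise it reaches the true locations whichever links are attacked. An all-or-nothing rule of the same kind has recently been used in angle-based localization \cite{LLX}.

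Abandonment, however, lets the attacker decide which updates take place. We ask how much error this power can extract from zero-mean noise. With suitable vanishing gains, update times that depend on the past do not prevent convergence \cite{Tsi}. For constant gains, the closest results concern nonsmooth stochastic approximation. Zhang \emph{et al.} \cite{ZHCX} and Zhang and Xie \cite{ZX} showed that a fixed nonsmooth iteration, such as Q-learning with ties, can have a bias of order $\sqrt\gamma$ as $\gamma\to0$. G\k{a}sieniec \emph{et al.} \cite{GKSS} showed that a one-sided localization rule rectifies centered noise into drift. Our simplest attack uses the same rectification mechanism. Those works study one prescribed rule, whereas we need the worst case over all attack strategies and its dependence on the network. We know of no earlier result of that kind.

We prove three things for constant gain and independent Gaussian noise with comparable variances. First, under blind attacks the variance obeys a geometric bound that holds on every network and has an optimal constant (Theorem \ref{t1}). Second, an attacker that knows the current estimates can create a bias proportional to the absorption time $\tau_i$, and under a fixed duration constraint it can do no better (Theorems \ref{t2} and \ref{t3}). For periodic schedules with period at most $2/\gamma$, we determine the worst bias up to absolute constants, simultaneously in the network, the sensor, the gain and the duty cycle (Theorem \ref{t4}). On a honeycomb of $n$ sensors, the error thus grows at most like $\sqrt{\log n}$ under blind attacks and like $n$ under informed ones. Third, sensors that know a bound on the attack duration can remove the effect by also abandoning their \emph{surplus} updates (Theorem \ref{t5}).

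Section II collects preliminaries. Section III describes the noise, the attackers and the quota algorithm. Section IV contains the error analysis, and Section V concludes.

\section{Preliminaries}

\subsection{Notations}

Vector inequalities are entrywise, and $\one$ is the all-ones vector. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants. For a probability measure $\nu$ on a finite set, $\nu[f]$ is the mean of $f$. The symbol $\E$ is reserved for averaging over the noise and the attacker's randomization.

For relative entropy we use the chain rule, the data-processing inequality, the bound $\KL(\nu\|\nu_0)\le\nu_0[(\nu/\nu_0-1)^2]$, and the variational inequality
\begin{equation}\label{dv}
\nu[f]\le\KL(\nu\|\nu_0)+\log\nu_0[\exp f].
\end{equation}
The sub-Gaussian norm $\|Y\|_\psi$ is monotone in $|Y|$ and satisfies
\begin{equation}\label{sg}
\E\exp(\lambda Y)\le\exp\big(\lambda\E Y+C\lambda^2\|Y\|_\psi^2\big).
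\end{equation}
Conversely, $\|Y\|_\psi\le C\sqrt v$ if $\E\exp(\lambda Y)\le\exp(\lambda^2v/2)$ for all $\lambda$ \cite[Ch.~2]{Ver}.

\subsection{Barycentric coordinates and absorption times}

The anchors $\Xi=\{1,2,3\}$ and the sensors $\Omega=\{4,\dots,n\}$ occupy distinct points $p_i\in\mathbb R^2$, with distances $d_{ij}$ and diameter $D$. Throughout, a \emph{network} is a deployment in which every sensor $i$ lies in the interior of the triangle formed by its three neighbors $\mathscr N_i$. Thus
\[
p_i=\sum_{r\in\mathscr N_i}a_{ir}p_r,\qquad a_{ir}>0,\qquad\sum_{r\in\mathscr N_i}a_{ir}=1.
\]
Let $F$ and $H$ contain the weights that sensors give to anchors and to sensors, respectively, and put $L=I-H$.

Consider the Markov chain that hops from sensor $j$ to $r$ with probability $a_{jr}$ and stops at the anchors. No nonempty set of sensors is closed, because an extreme point of its convex hull has a neighbor outside it. Hence $L^{-1}=\sum_{k\ge0}H^k$ exists and is nonnegative. The chain started at $i$ stops at anchor $a$ with probability $b_{ia}=[L^{-1}F]_{ia}$, after a mean number of hops
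\[
\tau_i=[L^{-1}\one]_i\ge1 .
\]
The function $f(j)=d_{ij}^2$ satisfies $\sum_ra_{jr}f(r)-f(j)=\sum_ra_{jr}d_{jr}^2$. Multiplying by $[L^{-1}]_{ij}$ and summing over $j$ gives
\begin{equation}\label{geo}
d_{\max}^{-2}\sum_{a\in\Xi}b_{ia}d_{ia}^2\le\tau_i\le d_{\min}^{-2}\sum_{a\in\Xi}b_{ia}d_{ia}^2,
\end{equation}
where $d_{\min}$ and $d_{\max}$ are the extreme values of $d_{jr}$ over $r\in\mathscr N_j$, $j\in\Omega$. We also put
\[
\ell=\min_{j\in\Omega}\sum_ra_{jr}d_{jr}\ge d_{\min},\qquad
\Delta_i=\sum_{a,a'\in\Xi}b_{ia}b_{ia'}d_{aa'}\le D .
\]

\section{Problem formulation}

\subsection{AS-DILOC algorithm with noise}

Let $u_i(t)=1$ if sensor $i$ receives all three packets at time $t$, and $u_i(t)=0$ otherwise. In the latter case we say that $i$ is \emph{jammed}; one attacked link is enough. We follow one Cartesian coordinate of the estimates $\tilde p_i$. With gain $\gamma\in(0,1]$, the algorithm is
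\[
\tilde p_i(t+1)=\tilde p_i(t)+\gamma u_i(t)\big(r_i(t)+\xi_i(t)\big),\qquad
r_i(t)=\sum_{k\in\mathscr N_i}a_{ik}\tilde p_k(t)-\tilde p_i(t).
\]
The noises $\xi_i(t)\sim N(0,\sigma_i^2)$ are independent, and $\sigma^2/3\le\sigma_i^2\le\sigma^2$. This covers independent noise of variance $\sigma^2$ on each link, for which $\sigma_i^2=\sigma^2\sum_ka_{ik}^2$. We abbreviate $\omega=\sigma\sqrt\gamma$.

Let $U(t)=\operatorname{diag}(u_i(t))$. The errors $e_i=\tilde p_i-p_i$ of the sensors satisfy $r=-Le$ and
\begin{equation}\label{err}
e(t+1)=Q(t)e(t)+\gamma U(t)\xi(t),\qquad Q(t)=I-\gamma U(t)L .
\end{equation}
Each $Q(t)$ is sub-stochastic. We write $\Phi(t,s)=Q(t-1)\cdots Q(s)$.

\subsection{DoS attacks model}

A \emph{schedule} is a deterministic set $\bS\subseteq\mathbb N$ of active instants, at which any set of sensors may be jammed. The other instants are \emph{dormant} and have $U(t)=I$. We assume that there are infinitely many of them. Where stated, we impose the duration constraint of \cite{DT},
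\begin{equation}\label{dur}
|\bS\cap[s,t)|\le\kappa+\alpha(t-s)\quad\text{for all }s\le t,\qquad 0\le\alpha<1 .
\end{equation}
A schedule with period $T$ and $\alpha T$ active instants per period has \emph{duty cycle} $\alpha$, and it satisfies \eqref{dur} with $\kappa=T$.

Let $\mathcal F_t$ be generated by the attacker's private randomness and by all noise, in both coordinates, before time $t$. The noise from time $t$ on is independent of $\mathcal F_t$.

\begin{definition}
An attack is \emph{blind} if the sequence $U$ is independent of the noise. It is \emph{informed} if $U(t)$ is $\mathcal F_t$-measurable for every $t$.
\end{definition}

An informed attacker may know $\tilde p(t)$ exactly. It cannot alter a packet and does not see $\xi(t)$ before acting, so every noise term that enters \eqref{err} has conditional mean zero.

\subsection{Quota algorithm}

The following variant uses frames $[kT,(k+1)T)$ common to all sensors, and an integer quota $q\ge1$.

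\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} \ Abandonment with a quota
\smallskip\hrule\smallskip
\begin{enumerate}
\item[1:] Throughout a frame, each node keeps its estimate fixed and transmits it at every instant.
\item[2:] Sensor $i$ sums $r_i(t)+\xi_i(t)$ over the first $q$ instants of the frame at which it is not jammed. It discards all later receptions in that frame.
\item[3:] At the end of the frame, it adds $\gamma$ times this sum to its estimate.
\end{enumerate}
\smallskip\hrule\medskip

\section{Error analysis}

We first represent \eqref{err} by a walk that runs backward in time. Fix a realization of $U$, a time $t$ and a sensor $i$, and set $u_a=0$ at anchors. Let $X_t=i$. Given $X_{s+1}=j$, the walk hops to $X_s=k$ with probability $\gamma u_j(s)a_{jk}$ and otherwise stays at $j$. Let $\nu$ be its law and $\mu_s$ the law of $X_s$. Then $\mu_s(j)=\Phi(t,s)_{ij}$ for $j\in\Omega$.

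Since $L\tau=\one$, we have $Q(s)\tau=\tau-\gamma U(s)\one$. Therefore
\begin{equation}\label{hop}
\Phi(t,s)\tau=\tau-h,\qquad 0\le h\le\tau,
\end{equation}
where $h_i=\gamma\sum_{k=s}^{t-1}\nu[u_{X_{k+1}}(k)]$ is the mean number of hops during $[s,t)$. If $[s,t)$ contains $m$ dormant instants, then $h_i\ge\gamma m\,\mu_s(\Omega)$, and so
\begin{equation}\label{forget}
\|\Phi(t,s)\|_\infty\le\|\tau\|_\infty/(\gamma m).
\end{equation}
Thus the initial error is forgotten uniformly over attacks, and \emph{we take $e(0)=0$ from now on}. Then
\begin{equation}\label{rep}
e_i(t)=\gamma\sum_{s<t}\sum_{j\in\Omega}\mu_{s+1}(j)u_j(s)\xi_j(s).
\end{equation}
Under an informed attack, $\mu_{s+1}$ depends on later jamming decisions, and hence on $\xi(s)$. This is the source of the bias.

\subsection{Blind attacks}

The matrix $H$ is in general not symmetrizable, so electrical-network arguments such as those of \cite{BH} are unavailable. We use instead the spread of a mass distribution, a potential employed on the line by Paterson \emph{et al.} \cite{Over} for the overhang problem.

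\begin{theorem}\label{t1}
For every network, schedule and blind attack, and all $i$ and $t$,
\[
\E e_i(t)=0,\qquad \E e_i(t)^2\le\frac{\gamma\sigma^2}{2-\gamma}\,\frac{\Delta_i}{\ell}.
\]
\end{theorem}

\begin{IEEEproof}
Condition on $U$. By \eqref{rep}, $e_i(t)$ is centered with variance
\begin{equation}\label{var}
\gamma^2\sum_{s<t}\sum_{j\in\Omega}\sigma_j^2u_j(s)\mu_{s+1}(j)^2 .
\end{equation}
Let $\mathcal E(\mu)=\sum_{j,k}\mu(j)\mu(k)d_{jk}$, the mean distance between two independent walkers with law $\mu$. A step preserves the mean position of each walker. By Jensen's inequality, their mean distance after a step is at least their distance before it.

Suppose that both walkers sit at the same unjammed sensor $j$. If the first hops to $k$, its mean distance from the second is at least $d_{jk}$. If it stays, the mean distance is $\gamma\sum_ka_{jk}d_{jk}$. In total the mean distance is at least $\gamma\ell+(1-\gamma)\gamma\ell$. Consequently,
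\[
\mathcal E(\mu_s)\ge\mathcal E(\mu_{s+1})+\gamma(2-\gamma)\ell\sum_{j\in\Omega}u_j(s)\mu_{s+1}(j)^2 .
\]
We have $\mathcal E(\mu_t)=0$. Continuing both walkers until absorption gives each the law $(b_{ia})_a$, so $\mathcal E(\mu_0)\le\Delta_i$. Sum over $s$ and substitute in \eqref{var}.
\end{IEEEproof}

\begin{example}
The constant in Theorem \ref{t1} is optimal for every $\gamma\in(0,1)$, even on networks whose attack-free variance is only logarithmic in $D/\ell$.

Let $\sigma_j=\sigma$, $m\ge2$ and $K=m^3$, and place the anchors at $(\pm m,0)$ and $(0,m)$. Label the sensors $[x,k]$, where $|x|<m$, $0\le k\le K$ and $x\equiv k\pmod2$. Read $[\pm m,k]$ as the anchor $(\pm m,0)$. Every sensor gives weight $\varepsilon$ to $(0,m)$. For $k<K$, sensor $[x,k]$ gives weight $(1-\varepsilon)/2$ to each of $[x\pm1,k+1]$. Sensor $[x,K]$ gives weight $(1-\varepsilon)(m\pm x)/2m$ to $(\pm m,0)$. Define the locations by $p_j=\sum_ab_{ja}p_a$.

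As $\varepsilon\to0$, sensor $[x,k]$ tends to $(x,0)$, and for $\varepsilon>0$ its height strictly decreases with $k$. So this is a network for small $\varepsilon$. Moreover $\ell\to1$, and $\Delta_i\to m$ for $i=[0,0]$.

In one long active period, let the attacker open the layers $k=K,\dots,0$ one at a time, for $M$ instants each. Let $g_k(x)$ be the $k$-step law of simple random walk from $0$, killed at $\pm m$. As $M\to\infty$ and $\varepsilon\to0$, the terms of \eqref{var} from this period tend to
\[
\frac{\gamma\sigma^2}{2-\gamma}\sum_{k\le K}\sum_xg_k(x)^2
=\frac{\gamma\sigma^2}{2-\gamma}\sum_{k\le K}g_{2k}(0)
=\frac{\gamma\sigma^2}{2-\gamma}\,\big(m-o(1)\big)\quad(m\to\infty).
\]
Here we used $\sum_{k\ge0}g_{2k}(0)=m$ and $g_{2k}(0)\le\cos^{2k}(\pi/2m)$.

Without attack, the mass at $[x,k]$ after $s$ steps is at most $B_s(k)g_k(x)$, where $B_s$ is the binomial law with parameters $s,\gamma$. We have $\sum_sB_s(k)=1/\gamma$, $\max_sB_s(k)\le C_\gamma(k+1)^{-1/2}$ and $\sum_xg_k(x)^2\le C(k+1)^{-1/2}$. Hence \eqref{var} is at most $C'_\gamma\sigma^2\log m$, with $C_\gamma,C'_\gamma$ depending only on $\gamma$.
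\end{example}

\subsection{Informed attacks}

We begin with a memoryless attack that needs only the weights and the current estimates. Put $M=\lceil1/(36\gamma)\rceil$, and let $\bS'$ consist of every second element of $\bS\cap[M,\infty)$. The \emph{ratchet attack} jams sensor $j$ exactly when $t\in\bS'$ and $r_j(t)<0$.

\begin{theorem}\label{t2}
Let $\bS$ have lower density $\alpha$. For every network, every $\gamma\in(0,1]$ and every sensor $i$, the ratchet attack gives
\[
\liminf_{t\to\infty}\frac1t\sum_{s<t}\E e_i(s)\ge\frac{\alpha}{120}\,\sigma\sqrt\gamma\,\tau_i .
\]
\end{theorem}

\begin{IEEEproof}
We first show that
\begin{equation}\label{anti}
\E|r_j(t)|\ge\rho:=\omega/30\qquad(j\in\Omega,\ t\in\bS').
\end{equation}
The dynamics are $e(s+1)=e(s)+\gamma f_s(-Le(s))+\gamma U(s)\xi(s)$. Here $f_s$ is the entrywise positive part for $s\in\bS'$, and the identity otherwise. On $[t-M,t]$, let $\hat e$ solve this recursion without the noise term, starting from $\hat e(t-M)=e(t-M)$. Put
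\[
W(s)=\gamma\sum_{k=t-M}^{s-1}U(k)\xi(k),\qquad
\varsigma=\gamma\sigma\sqrt M\ge\omega/6,\qquad
\delta=\max_{j,s}\E|e_j(s)-\hat e_j(s)| .
\]
The maps $f_s$ are entrywise $1$-Lipschitz, and $\|L\|_\infty\le2$. Hence
\[
\E|e_j(s)-\hat e_j(s)-W_j(s)|\le2\gamma(M-1)\delta\le\delta/18 .
\]
It follows that $\delta\le\varsigma+\delta/18$, that is, $\delta/18\le\varsigma/17$. Therefore
\[
\E|r_j(t)|\ge\E\big|[L\hat e(t)]_j+[LW(t)]_j\big|-2\varsigma/17 .
\]

The vector $\hat e(t)$ is $\mathcal F_{t-M}$-measurable. The increments of $[LW]_j$ are conditionally centered Gaussians, with variance at least $\gamma^2\sigma^2/3$ at instants outside $\bS'$. There are at least $M/2$ such instants in $[t-M,t)$, since $t\in\bS'$ and $\bS'$ contains no two consecutive integers. Replace the increments, from last to first, by independent Gaussians of variance $\gamma^2\sigma^2/3$ at these instants and by zero at the others. No replacement increases the mean of a convex function of the sum. Thus
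\[
\E|r_j(t)|\ge\sqrt{2/\pi}\,\varsigma/\sqrt6-2\varsigma/17\ge\varsigma/5,
\]
which proves \eqref{anti}.

Let $\theta_t=1/2$ on $\bS'$ and $\theta_t=1$ elsewhere. Since $\max(r,0)=(r+|r|)/2$,
\[
\E e(t+1)=(I-\gamma\theta_tL)\E e(t)+\gamma(1-\theta_t)\E|r(t)| .
\]
The matrices $I-\gamma\theta_tL$ are nonnegative. Hence $\E e(t)\ge y(t)$, where $y(0)=0$ and
\[
y(t+1)=(I-\gamma\theta_tL)y(t)+\gamma(1-\theta_t)\rho\one .
\]
By induction $0\le y(t)\le\rho\tau$. Summing the recursion and applying $(\gamma L)^{-1}$ gives
\[
\sum_{s<t}y(s)\ge\sum_{s<t}\theta_sy(s)=\frac\rho2\,|\bS'\cap[0,t)|\,\tau-(\gamma L)^{-1}y(t).
\]
The last term is bounded, and $\bS'$ has lower density $\alpha/2$. The claim follows.
\end{IEEEproof}

Next we bound all informed attacks. The attacker controls when the backward walk hops but not where it goes, and timing carries little entropy per hop. The idea of bounding a selection bias through \eqref{dv} is taken from Russo and Zou \cite{RZ}.

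\begin{theorem}\label{t3}
Under \eqref{dur}, for every network, every $\gamma\in(0,1]$, every informed attack, and all $i$ and $t$,
\[
\E e_i(t)^2\le4\gamma\sigma^2\tau_i\mathcal K_i,\qquad
\mathcal K_i=\Big(1+\log\frac2{1-\alpha}\Big)\tau_i+\gamma\kappa .
\]
\end{theorem}

\begin{IEEEproof}
For a node sequence $x=(x_0,\dots,x_t)$, put
\[
Y(x)=\gamma\sum_{s<t}u_{x_{s+1}}(s)\xi_{x_{s+1}}(s),\qquad
N(x)=\sum_{s<t}u_{x_{s+1}}(s),
\]
where anchors contribute zero. Then $e_i(t)=\nu[Y]$ by \eqref{rep}, and $\gamma\nu[N]\le\tau_i$ by \eqref{hop}. Let $J(x)$ count the steps taken from jammed sensors. For a path of the walk, the steps taken from sensors form an interval of length $N+J$. Thus \eqref{dur} gives $(1-\alpha)J\le\kappa+\alpha N$.

Let $\nu_0$ be the law of the attack-free walk with gain $\gamma_0=\gamma(1-\alpha)/2$. This law is deterministic. A step from an unjammed sensor has relative entropy at most $\gamma\log(\gamma/\gamma_0)$. A step from a jammed sensor has relative entropy $-\log(1-\gamma_0)\le\gamma(1-\alpha)$. By the chain rule, for every realization of the attack,
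\[
\KL(\nu\|\nu_0)\le\gamma\nu[N]\log\frac2{1-\alpha}+\gamma\big(\kappa+\alpha\nu[N]\big)\le\mathcal K_i .
\]

Fix $\lambda\in\mathbb R$ and let $f=\lambda Y-\lambda^2\gamma^2\sigma^2N/2$. For each fixed $x$, successive conditioning gives $\E\exp f(x)\le1$, because $U(s)$ is $\mathcal F_s$-measurable. Hence $\E\,\nu_0[\exp f]\le1$. With $V=\gamma\sigma^2\tau_i$, inequality \eqref{dv} now yields
\[
\E\exp(\lambda e_i(t))\le\exp\big(\lambda^2V/2+\mathcal K_i\big).
\]
By Chernoff's bound, $e_i(t)^2$ exceeds $2V(\mathcal K_i+\log2+y)$ with probability at most $\exp(-y)$. Integrating over $y\ge0$ gives $\E e_i(t)^2\le2V(\mathcal K_i+\log2+1)\le4V\mathcal K_i$.
\end{IEEEproof}

For a fixed schedule of positive lower density that satisfies \eqref{dur}, Theorems \ref{t2} and \ref{t3} show that the worst bias and the worst root-mean-square error both have order $\sigma\sqrt\gamma\,\tau_i$. The two bounds separate as $\alpha\to0$ and as $\alpha\to1$. Our main result closes both gaps for the bias when the period is short.

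\begin{theorem}\label{t4}
There are absolute constants $c,C>0$ with the following property. Let $\bS$ have period $T$ and duty cycle $\alpha\in(0,1)$, and let $\gamma T\le2$. On any network, put
\[
\Psi_i=\sigma\tau_i\sqrt{\gamma\log\frac1{1-\alpha^2}} .
\]
Every informed attack satisfies $|\E e_i(t)|\le C\Psi_i$ for all $i$ and $t$. Some informed attack satisfies $\limsup_{t\to\infty}\E e_i(t)\ge c\Psi_i$ for all $i$.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} For $\alpha>1/4$, apply Theorem \ref{t3} with $\gamma\kappa\le2\le2\tau_i$. Now let $\alpha\le1/4$, so that $T\ge4$ and $\gamma\le1/2$. It suffices to show $|\E e_i(t)|\le C\alpha\omega\tau_i$. Put $\theta=\gamma T\le2$ and $\lambda=\pm\alpha/\omega$.

Cut the time before $t$ into windows of length $T$, padding the earliest with noiseless dormant instants. Each window has at most $\alpha T$ active instants. Over a window the error changes from $e$ to $e'=\Phi e+z$, where $z$ is the solution of \eqref{err} started from zero with the same $U$. Let $P_j$ be the law of the endpoint of the backward walk from $j$ across the window, and let $R_j$ be the corresponding law without attack. With $h$ as in \eqref{hop}, we claim that
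\begin{equation}\label{three}
h_j\ge\theta/3,\qquad
\KL(P_j\|R_j)\le35\alpha^2\theta,\qquad
\E[\exp(\lambda z_j)\mid\mathcal F]\le\exp(C\alpha^2\theta),
\end{equation}
where $\mathcal F$ is the information at the start of the window.

The window has at least $3T/4$ dormant instants. So the walk hops with probability at least $1-\exp(-3\theta/4)\ge\theta/3$, which is the first bound.

For the second bound, give the walk fictitious hops from an anchor to itself, with probability $\gamma$ per instant. Generate it by drawing first the sequence of nodes, whose law does not depend on $U$, and then the hop times. Fix the node sequence. Without attack, each set of $k$ hop times has probability $\pi_k=\gamma^k(1-\gamma)^{T-k}$. Under attack, its probability is at most
\[
(1-\gamma)^{-\alpha T}\pi_k\le\exp(2\alpha\theta)\pi_k\le(1+4\alpha\theta)\pi_k,
\]
and it is at least $\pi_k$ if the set avoids $\bS$. At most a fraction $k\alpha$ of the $k$-sets meet $\bS$. So the ratio of the two probabilities of making exactly $k$ hops lies in $[1-k\alpha,\,1+4\alpha\theta]$. The attack-free hop count has second moment at most $\theta+\theta^2$. The relative entropy of the hop counts is therefore at most
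\[
\alpha^2(\theta+\theta^2)+16\alpha^2\theta^2\le35\alpha^2\theta .
\]
The node sequence and the hop count determine the endpoint, and data processing gives the second bound.

For the third bound, condition on $\mathcal F$ and count time from the start of the window. Then
\[
z(s)=\gamma\sum_{k<s}U(k)\xi(k)-\gamma\sum_{k<s}U(k)Lz(k).
\]
The entries of the first sum have sub-Gaussian norm at most $C\omega\sqrt\theta$. Since $\|L\|_\infty\le2$ and $\theta\le2$, Gronwall's inequality gives $\max_{j,s}\|z_j(s)\|_\psi\le C\omega\sqrt\theta$. Moreover,
\[
\E z(s+1)=(I-\gamma L)\E z(s)+\gamma\E\big[(I-U(s))Lz(s)\big].
\]
The last term vanishes outside $\bS$, and its entries are $O(\gamma\omega)$ on $\bS$. Hence $|\E z_j|\le C\alpha\theta\omega$, and \eqref{sg} completes the proof of \eqref{three}.

Let $f=\lambda e-C_1\alpha^2\tau$ on sensors and $f=0$ on anchors, and define $f'$ likewise from $e'$. By \eqref{hop}, $f'_j=P_j[f]+\lambda z_j-C_1\alpha^2h_j$. By \eqref{dv} and \eqref{three},
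\[
\exp f'_j\le R_j[\exp f]\,\exp\big(\lambda z_j+(35-C_1/3)\alpha^2\theta\big).
\]
For a large absolute constant $C_1$, it follows that $\E[\exp f'_j\mid\mathcal F]\le R_j[\exp f]$. Initially $f\le0$, and $R_j$ is deterministic. By induction $\E\exp f_j\le1$ at the end of every window. Jensen's inequality, with both signs of $\lambda$, gives $|\E e_j(t)|\le C_1\alpha\omega\tau_j$.

\emph{Lower bound.} Theorem \ref{t2} suffices unless $\eta=1-\alpha$ is below a small absolute constant, which we now assume. Put
\[
n_0=\lceil1/\gamma\rceil,\qquad K=\lfloor\eta^{-1/2}\rfloor,\qquad\varepsilon=16\sqrt\eta .
\]
Let $g$ be the level that a standard Gaussian exceeds with probability $1/K$. As $\eta\to0$, we have $g\sim\sqrt{\log(1/\eta)}$ and $\varepsilon g\to0$. It suffices to produce a bias of $cg\omega\tau_i$.

Any $k$ sensors span at most $3k$ links, so one of them is linked to at most six of the others. The sensors can therefore be colored with seven colors so that linked sensors differ. Divide time into \emph{sweeps} of seven \emph{phases}, one per color, each made of $K$ blocks of $n_0$ instants. A sweep contains at most $\eta(7Kn_0+T)\le\varepsilon/\gamma$ dormant instants.

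In a phase, call the sensors of its color \emph{selected}. The other sensors are jammed at every active instant. For a selected $j$ and a block $[b,b+n_0)$, let
\[
\zeta=\gamma\sum_{k=0}^{n_0-1}(1-\gamma)^{n_0-1-k}\xi_j(b+k).
\]
These variables are independent centered Gaussians. Since $(1-\gamma)^{n_0}<0.37$, their variance $v_j$ lies in $[\omega^2/7,\omega^2]$. Call a block \emph{successful} if $\zeta\ge g\sqrt{v_j}$. The attacker leaves $j$ open until the end of its first successful block, if there is one, and jams it at all remaining active instants of the phase. This attack is informed, and it can be computed from successive estimates. Its decisions in a phase depend only on the noise of that phase.

Consider one phase. Let $z(s)$ solve \eqref{err} from zero at its start. For selected $j$, let $w_j$ start from zero and obey
\[
w_j(s+1)=(1-\gamma u_j(s))w_j(s)+\gamma u_j(s)\xi_j(s).
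\]
Let $w^*$ be the value of $w_j$ when the open blocks end. It is the last open $\zeta$ plus the earlier ones, with weights at most $0.37,0.37^2,\dots$. Condition on the number of open blocks and on whether a success occurred. Each unsuccessful $\zeta$ then has mean absolute value at most $2\omega$, and a successful one has mean $g\sqrt{v_j}+O(\omega)$. A success occurs with probability $1-(1-1/K)^K>0.63$. Hence
\[
\E w^*\ge0.23g\omega-O(\omega),\qquad\E|w^*|=O(g\omega).
\]
During the open blocks, $w_j(s)$ coincides with a centered Gaussian process of variance at most $\omega^2$. Afterwards it equals $w^*$ times a factor in $[1-\varepsilon,1]$, plus fresh centered noise of variance at most $\omega^2$. Thus $\E|w_j(s)|=O(g\omega)$ throughout, and $\E w_j\ge0.23g\omega-O(\omega)$ at the end of the phase.

Let $y$ be the largest value of $\E\max_s|z_k(s)|$ over unselected $k$, or zero if there are none. For selected $j$,
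\[
(z_j-w_j)(s+1)=(1-\gamma u_j(s))(z_j-w_j)(s)+\gamma u_j(s)[Hz(s)]_j .
\]
No neighbor of $j$ is selected, so $\E|z_j(s)-w_j(s)|\le y$. Unselected sensors move only at dormant instants. Doob's inequality for their noise terms therefore gives
\[
y\le2\sqrt\varepsilon\,\omega+2\varepsilon\big(y+O(g\omega)\big),
\]
whence $y=O(\omega)$. At the end of the phase, $\E z_j\ge0.23g\omega-O(\omega)$ for selected $j$, and $\E z_j\ge-O(\omega)$ for the others.

Let $e\mapsto\Phi_le+z_l$ be the map of phase $l$ of a sweep. These maps are independent of each other and of the past. Over the sweep, therefore, $\E e'=\bar\Phi\,\E e+\bar z$, where
\[
\bar\Phi=\E[\Phi_7\cdots\Phi_1],\qquad
\bar z=\sum_{l=1}^7\E[\Phi_7\cdots\Phi_{l+1}]\,\E z_l .
\]
If $j$ has color $l$, then $[\Phi_7\cdots\Phi_{l+1}]_{jj}\ge1-\varepsilon$. All these products are sub-stochastic, so $\bar z\ge(g\omega/5)\one$ for small $\eta$.

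During a sweep, the backward walk makes on average at most $\varepsilon$ hops from unselected sensors. Within a phase, any two hops from selected sensors are separated by such a hop. So $h\le(7+2\varepsilon)\one\le8\one$, and \eqref{hop} gives $\bar\Phi\tau\ge\tau-8\one$. With $\beta=g\omega/40$ we obtain
\[
\E e'-\beta\tau\ge\bar\Phi\,(\E e-\beta\tau).
\]
Iterating, $\E e(t)\ge\beta\tau-\beta\,\E[\Phi(t,0)]\tau$ at the ends of sweeps. The last term tends to zero by \eqref{forget}.
\end{IEEEproof}

\subsection{Attack independence of the quota algorithm}

\begin{theorem}\label{t5}
Suppose that every frame contains at least $q$ dormant instants and that $q\gamma\le1$. Then the error process of Algorithm 1 has the same law under every informed attack as under no attack. On every network,
\[
\E e_i(t)=0,\qquad\E e_i(t)^2\le\gamma\sigma^2\Delta_i/\ell .
\]
An initial error decays asymptotically at least as fast as in AS-DILOC with all sensors jammed at all but $q$ instants of each frame.
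\end{theorem}

\begin{IEEEproof}
Let $\chi_j(t)$ indicate that sensor $j$ uses its reception at time $t$. This variable is $\mathcal F_t$-measurable, and its sum over a frame is exactly $q$. Put $\zeta_j=\sum_t\chi_j(t)\xi_j(t)$, summed over frame $k$. For any real vector $\lambda$, successive conditioning gives
\[
\E\Big[\exp\sum_j\Big(\lambda_j\zeta_j-\tfrac12\lambda_j^2\sigma_j^2\sum_t\chi_j(t)\Big)\,\Big|\,\mathcal F_{kT}\Big]=1 .
\]
The subtracted term is deterministic. So the $\zeta_j$ are independent $N(0,q\sigma_j^2)$ variables, independent of $\mathcal F_{kT}$, and
\[
e((k+1)T)=(I-q\gamma L)e(kT)+q\gamma\,(\zeta/q).
\]
This is \eqref{err} without attack, with gain $q\gamma$ and noise variances $\sigma_j^2/q$. Theorem \ref{t1} gives the moment bounds.

Let $\varrho$ be the spectral radius of $H$. The spectral radius of $I-q\gamma L$ is $1-q\gamma(1-\varrho)$. By Bernoulli's inequality this is at most $(1-\gamma(1-\varrho))^q$, the spectral radius of $(I-\gamma L)^q$.
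\end{IEEEproof}

\begin{example}
Let the anchors form a large equilateral triangle, and let the sensors be the vertices of the unit honeycomb lattice inside it. Sensors whose three lattice neighbors are sensors form a set $\Omega_0$ and use those neighbors, with weights $1/3$. The remaining sensors use the three anchors. Let $i$ be a sensor nearest the center. Take $\gamma\le1/2$ and the schedule of the examples in \cite{Shi}, for which $T=3$ and $\alpha=2/3$.

In $\Omega_0$, each hop increases the mean squared displacement by one, so $\tau_i=\Theta(D^2)=\Theta(n)$. By Theorem \ref{t4}, the worst informed attack produces a bias of $\Theta(\sigma\sqrt\gamma\,n)$.

For blind attacks we use the classical energy identity for relaxation of a symmetric system. The block $L_0$ of $L$ on $\Omega_0$ is symmetric, with eigenvalues in $(0,2)$. Restricted to $\Omega_0$, the row vector $\mu$ changes in one step to $\mu-\gamma\mu UL_0$. This decreases $\mu L_0^{-1}\mu^{\mathsf T}$ by
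\[
2\gamma\|\mu U\|_2^2-\gamma^2\mu UL_0U\mu^{\mathsf T}\ge\gamma\|\mu U\|_2^2 .
\]
So $\Omega_0$ contributes at most $\gamma\sigma^2[L_0^{-1}]_{ii}$ to \eqref{var}, and the planar lattice Green function $[L_0^{-1}]_{ii}$ is $O(\log n)$. The other sensors contribute at most $\gamma\sigma^2$, since the walk makes at most one hop from them. The root-mean-square error is thus $O(\sigma\sqrt{\gamma\log n})$ under every blind attack. By Theorem \ref{t5}, Algorithm 1 with $q=1$ keeps this bound under every informed attack.
\end{example}

\begin{remark}
Suppose that all links have length comparable to $\ell$, and that sensor $i$ is at distance comparable to $D$ from the anchors. Fix a periodic schedule with $0<\alpha<1$. By Theorems \ref{t1}--\ref{t3} and \eqref{geo}, the worst error is at most of order $\sigma\sqrt\gamma\,(D/\ell)^{1/2}$ under blind attacks, and of order $\sigma\sqrt\gamma\,(D/\ell)^2$ under informed ones. Tests with prescribed or independent random packet losses are blind attacks, so they cannot reveal the larger error.
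\end{remark}

\section{Conclusion}

With constant gain and Gaussian noise, the accuracy of AS-DILOC depends on what the attacker knows. Blind attacks leave it unbiased and obey a sharp geometric variance bound. Informed attacks create a bias proportional to the absorption time, which we have determined up to absolute constants for periods at most $2/\gamma$. A fixed quota of updates restores independence of the attack when enough dormant instants per frame are guaranteed. We have not determined the exact dependence on the duty cycle for longer periods, or the power of an attacker that observes the estimates with error.

\end{document}
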